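# On the sure screening property of the fused log odds ratio filter: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the main theorem of Yang, Wu and Yin (2022), the marginal sure screening property of the fused log odds ratio filter. The proof uses their regularity conditions and their truncation level $\tau$, and it applies to an arbitrary response and to continuous features sliced at quantiles. A coupling with uniform variables treats oracle and sample slices at once, and the only probability inequality we quote is Doob's. The exponent in our bound is linear in $\tau$, where the original is quadratic. The bound implies the printed one when $\tau\le 1/4000$, and implies it up to an absolute constant in the exponent for every $\tau$. An example shows that this constant cannot be omitted in general.

**MSC2020 subject classifications:** Primary 62G05; secondary 60E15.

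**Keywords and phrases:** Feature screening, log odds ratio, quantile coupling, slicing.

**Contents**

1. Introduction
2. Log odds ratio filter
3. Theory
4. Discussions

Appendix: Proofs

References

## 1. Introduction

When features far outnumber observations, it is common to rank them by a marginal measure of dependence and to discard all but the highest ranked. Following [1], such a procedure has the sure screening property if it keeps every active feature with probability tending to one. A model-free example is the fused Kolmogorov filter of [3], which compares conditional distribution functions across quantile slices. To gain sensitivity in the tails, [8] make the comparison on the log odds scale. Their Theorem 1 establishes sure screening for this filter, with slices at either the true or the sample quantiles.

The established approach to such results is that of [3]. It controls the estimates by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, with separate arguments for the two kinds of slices. It then shows that the sample quantiles are accurate, in order to compare the population statistic of the random partition with that of the oracle partition. The conditions and the two-term bound in [8] mirror those in [3]. The proof in [8] is in a supplement that we have not consulted, so our comparison of methods is with [3].

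In this paper, we write each response as a conditional quantile of an independent uniform variable. This is the classical transformation of [6]; see [2] for a recent use with concomitants of order statistics. However the feature is sliced, the uniforms within a slice remain i.i.d., and their empirical distribution function brackets the estimate for that slice. One deterministic lemma then accounts for the sampling error and the slicing error together. All we need to know about the feature is that each half of each oracle slice receives enough observations.

As a result, the two filters share one proof, and no population statistic is attached to a random partition. We need neither the DKW inequality nor a linearization of the logarithm. Log odds require only a bound on relative errors, which follows from a few lines of martingale calculation. That calculation is classical [7], and a related martingale is used in [5]. The comparison of sliced and unsliced statistics in our deterministic lemma adapts an idea of [3].

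Section 2 defines the filter. Section 3 states the theorem, compares it with the printed version, and gives a consequence for the second screening stage of [8]. Section 4 contains closing comments, and all proofs are in the appendix.

## 2. Log odds ratio filter

We observe $n\ge2$ independent copies of $(X_1,\dots,X_p,Y)$. The response $Y$ is any real random variable. Each $X_j$ has a continuous distribution, as is implicit in cutting it into slices of equal probability. Remark 2 in the appendix discusses discrete features.

As in [8], true and estimated probabilities are truncated at a level $\tau\in(0,1/2)$. For $t\in[0,1]$, let $\bar t$ be the point of $[\tau,1-\tau]$ nearest to $t$, and put

$$L(t)=\log\frac{\bar t}{1-\bar t}=\log\bar t-\log\overline{1-t}.$$

The function $L$ is continuous and nondecreasing, and $|L|\le L(1)<\log(1/\tau)$.

Consider one feature $X$, with observations $(X_i,Y_i)$, and a number of slices $H$. The *oracle partition* cuts the line at the $h/H$ quantiles of $X$, for $1\le h<H$. The *sample partition* cuts it at the order statistics $X_{(\lceil nh/H\rceil)}$. Slices have the form $[b_1,b_2)$, with infinite endpoints allowed.

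For a slice $I$, let $\widehat F_I$ be the empirical distribution function of the $Y_i$ with $X_i\in I$. Any convention may be used for empty slices. Let $F_I(y)=\Pr(Y\le y\mid X\in I)$, and define

$$\widehat R=\sup_y\max_{I,J}\big|L(\widehat F_I(y))-L(\widehat F_J(y))\big|,\qquad R^o=\sup_y\max_{I,J}\big|L(F_I(y))-L(F_J(y))\big|.\tag{2.1}$$

Here $R^o$ always uses the oracle partition, while $\widehat R$ may use either one.

For $l=1,\dots,N$, write $\widehat R_{jl}$ and $R^o_{jl}$ for these quantities when $X_j$ is cut into $H_{jl}$ slices. The screening set $\widehat{\mathcal A}_1$ consists of the $d_n$ indices with the largest fused scores $\sum_l\widehat R_{jl}$. Oracle partitions give the *oracle fused filter*, and sample partitions give the *fused filter*. The target is the set $\mathcal A_1$ of indices $j$ for which $X_j$ and $Y$ are dependent.

## 3. Theory

### 3.1. Regularity conditions for marginal screening

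Write $F_j(y\mid x)=\Pr(Y\le y\mid X_j=x)$, where $x$ ranges over a fixed set of probability one. We use conditions (C1) and (C2b) of [8].

**(C1)** For some set $\mathcal D\supset\mathcal A_1$,

$$\Delta=\min_l\Big(\min_{j\in\mathcal D}R^o_{jl}-\max_{j\notin\mathcal D}R^o_{jl}\Big)>0.$$

**(C2)** For every $j$ and every interval $I=[b_1,b_2)$ with $\Pr(X_j\in I)\le 2/\min_lH_{jl}$,

$$\big|L(F_j(y\mid x))-L(F_j(y\mid x'))\big|\le\Delta/8\qquad\text{for all }y\text{ and all }x,x'\in I.$$

The remaining condition (C2a) of [8] places the conditional distribution functions on these intervals in a range $[\tau_1,\tau_2]\subset(0,1)$. Their bound involves $\tau_*=\min(\tau_1,1-\tau_2)$. Distribution functions tend to $0$ and $1$, so (C2a) holds for all real $y$ only through the truncation, which is how [8] propose to meet it. It then forces $\tau_*\le\tau$. Remark 1 in the appendix covers a restricted range of $y$, where $\tau_*$ may exceed $\tau$.

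### 3.2. Sure screening property for marginal screening

**Theorem 1.** *In the setting of Section 2, suppose that (C1) and (C2) hold, that every $H_{jl}\le\lceil\log n\rceil$, and that $d_n\ge|\mathcal D|$. Then both the oracle fused filter and the fused filter satisfy $\Pr(\mathcal A_1\subset\widehat{\mathcal A}_1)\ge1-\eta_0$, where*

$$\eta_0=12Np(\log n)\exp\Big(-\frac{n\tau\Delta^2}{4000\log n}\Big).$$

The theorem follows by a union bound from an estimate for a single feature.

**Proposition 1.** *Let $X$ have a continuous distribution, and let $F(y\mid x)=\Pr(Y\le y\mid X=x)$. Suppose that, for each $y$, the function $x\mapsto L(F(y\mid x))$ oscillates by at most $\omega$ on every interval $[b_1,b_2)$ of probability at most $2/H$. Then, for either partition and every $\epsilon>0$,*

$$\Pr\big(|\widehat R-R^o|>2\omega+2\epsilon\big)\le6H\exp\Big(-\frac{n\tau\epsilon^2}{24H}\Big).$$

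To compare Theorem 1 with the original, put

$$\eta(c)=CNp(\log^2n)\exp\Big(-c\,\frac{n\tau_*^2\Delta^2}{\log n}\Big)+CN(\log^2n)\exp\Big(-\frac n{\log^2n}\Big).$$

Theorem 1 of [8] is printed with the bound $\eta(1)$. The corresponding theorem of [3], like Theorem 2 of [8], has a generic constant in the exponent.

Take $C=18$. Since $\tau_*\le\tau$, we always have $\eta_0\le\eta(1/4000)$. If $\tau_*\le1/4000$, then $\tau/4000\ge\tau_*^2$, and so $\eta_0\le\eta(1)$. This range includes the level $\tau=10^{-5}$ suggested in [8]. Neither comparison uses the second term of $\eta(c)$.

For general $\tau$, the printed statement has to be read with a constant in the exponent, as the next result shows.

**Proposition 2.** *For $\tau=\tau_*=1/3$, there is a sequence of models satisfying the assumptions of Theorem 1 such that $\eta(1)\to0$ for every fixed $C$, but $\Pr(\mathcal A_1\subset\widehat{\mathcal A}_1)\to0$ for the fused filter.*

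### 3.3. A consequence for sufficient screening

The second stage of the SVS-II procedure in [8] applies the filter to pairs of features within slices of the response. Let $Y$ now be continuous, and cut it at its sample quantiles into $K$ slices. Within each slice, compute the fused score with response $X_k$ and feature $X_j$, using sample partitions. Let $\widehat r_{jk}$ be the average of these $K$ scores.

Let $r_{jk}(J)$ and $r_{jk}(y)$ be the corresponding fused population scores under the laws given $Y\in J$ and $Y=y$. We assume the following for some $\delta>0$, all $j\ne k$, and all intervals $J$ of positive probability. The first condition is adapted from (C2\*) of [8], and the second is their (C3\*).

**(S1)** Given $Y\in J$, condition (C2) holds for response $X_k$ and feature $X_j$, with $\delta/N$ in place of $\Delta$.

**(S2)** We have $\inf_{y\in J}r_{jk}(y)\le r_{jk}(J)\le\sup_{y\in J}r_{jk}(y)$. For every $\epsilon>0$ with $|\Pr(Y\in J)-1/K|\le\epsilon$, the oscillation of $r_{jk}(y)$ on $J$ is at most $\epsilon/2$.

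**Corollary 1.** *Let $Y$ and the features be continuous. Assume (S1), (S2), $n\ge2K$ and $H_{jl}\le\lceil\log n\rceil$. Then $|\widehat r_{jk}-Er_{jk}(Y)|<\delta/2$ for all $j\ne k$, except with probability at most*

$$12KNp^2(\log n)\exp\Big(-\frac{n\tau\delta^2}{8000KN^2\log n}\Big).$$

The second stage keeps the $d_n'$ candidates with the largest values of $\max_{j\in\widehat{\mathcal A}_1}\widehat r_{jk}$. On the event of Corollary 1, it therefore keeps any set $\mathcal D_2$ of at most $d_n'$ candidates whose scores $\max_{j\in\widehat{\mathcal A}_1}Er_{jk}(Y)$ exceed those of all other candidates by $\delta$.

This conclusion is narrower than Theorem 2 of [8]. That theorem assumes the gap for $\mathcal A_1$ rather than $\widehat{\mathcal A}_1$, allows $d_n'<|\mathcal D_2|$, and includes an oracle version. We do not claim it in that form.

## 4. Discussions

The proof uses only three properties of a partition: it is determined by the feature, each slice holds enough observations, and the conditional log odds vary little within each slice. How close the cut points are to the true quantiles plays no further role. This explains why the oracle filter and the practical filter obey the same bound. We have not tried to optimize the numerical constants.

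## Appendix: Proofs

Sections A.1 and A.2 contain the whole proof of Theorem 1.

### A.1. Two lemmas

Let $G$ be the empirical distribution function of $m$ independent uniform variables on $(0,1)$. For $u<t$, given $\{G(v):v\ge t\}$, the count $mG(u)$ is binomial with parameters $mG(t)$ and $u/t$. Hence $G(t)/t$ is a martingale as $t$ decreases.

Fix $\theta\in\mathbb R$ and $a\in(0,1]$. At $t=a$, the submartingale $\exp\{\theta maG(t)/t\}$ has mean $\{1+a(e^\theta-1)\}^m\le\exp\{ma(e^\theta-1)\}$. Doob's maximal inequality gives the classical ratio bound (see [7])

$$\Pr\Big(\sup_{a\le t\le1}\theta\,\frac{G(t)}t\ge\theta e^\theta\Big)\le\exp\{-ma(\theta e^\theta-e^\theta+1)\}.\tag{A.1}$$

**Lemma 1.** *For every $\epsilon>0$,*

$$\Pr\Big(\sup_{0\le t\le1}|L(G(t))-L(t)|>\epsilon\Big)\le4e^{-m\tau\epsilon^2/8}.$$

*Proof.* Put $s=\epsilon/2$. Apply (A.1) with $(\theta,a)=(s,\tau)$ and, if $\tau e^s\le1$, with $(\theta,a)=(-s,\tau e^s)$. Both $se^s-e^s+1$ and $e^s-1-s$ are at least $s^2/2$. So, except with probability $2e^{-m\tau s^2/2}$,

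$$G(t)\le e^st\quad(\tau\le t\le1),\qquad t\le e^sG(t)\quad(\tau e^s\le t\le1).$$

Since $G$ is nondecreasing, $\max(G(t),\tau)$ and $\max(t,\tau)$ are then within a factor $e^s$ of each other for every $t\in[0,1]$. Capping both at $1-\tau$ preserves this, so $|\log\overline{G(t)}-\log\bar t|\le s$.

Reflecting the uniforms about $1/2$ and taking left limits gives the same statement for $1-G(t)$ and $1-t$. Adding the two bounds proves the lemma. ∎

A reader content with $\tau^2$ in the exponent can replace this proof by one line. The function $L$ is $(2/\tau)$-Lipschitz, so the DKW inequality $\Pr(\sup_t|G(t)-t|>z)\le2e^{-2mz^2}$ of [4] gives the bound $2e^{-m\tau^2\epsilon^2/2}$.

The second lemma is deterministic.

**Lemma 2.** *Let $f(x,y)$ be bounded, and put $R=\sup_y\{\sup_xf(x,y)-\inf_xf(x,y)\}$. Split the range of $x$ into finitely many nonempty slices, on each of which every $f(\cdot,y)$ oscillates by at most $\omega$. Suppose that, for some $\epsilon\ge0$,*

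$$\inf_{x\in I}f(x,y)-\epsilon\le g_I(y)\le\sup_{x\in I}f(x,y)+\epsilon\qquad\text{for all slices }I\text{ and all }y.\tag{A.2}$$

*Then*

$$R-2\omega-2\epsilon\le\sup_y\max_{I,J}|g_I(y)-g_J(y)|\le R+2\epsilon.$$

*Proof.* Fix $y$. Each difference $g_I-\sup_{x\in I}f$ lies in $[-\omega-\epsilon,\epsilon]$, and hence so does $\max_Ig_I-\sup_xf$. By symmetry, so does $\inf_xf-\min_Ig_I$. Add these two differences and take the supremum over $y$. ∎

### A.2. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Put $u=n\tau\epsilon^2/(24H)$. Both statistics lie in $[0,2L(1)]$, so we may assume $\epsilon<L(1)$. Then $\tau\epsilon^2\le\tau\log^2\tau\le4/e^2<3/4$, which gives $u\le n/(32H)$. We may also assume $n\ge2H$, since otherwise the claimed bound exceeds one.

*Step 1: the slices.* Cut the line into $2H$ open cells, each of probability $1/(2H)$. Apply (A.1) with $m=n$, $a=1/(2H)$ and $e^\theta=2/3$, for which $\theta e^\theta-e^\theta+1>1/16$. It shows that a given cell holds at most $n/(3H)$ observations with probability at most $e^{-n/(32H)}\le e^{-u}$. So, except with probability $2He^{-u}$, every cell holds more than $n/(3H)$ observations. On this event,

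$$\text{every slice has probability at most }2/H\text{ and holds at least }n/(3H)\text{ observations.}\tag{A.3}$$

For an oracle slice this is clear, since it consists of two cells up to endpoints. A sample slice holds at least $n/H-1\ge n/(3H)$ observations, and at most $n/H$ observations lie in its interior. It therefore cannot contain three whole cells, so it meets at most four.

*Step 2: the coupling.* Only the joint law of the sample matters. We may thus take

$$Y_i=\inf\{y:F(y\mid X_i)\ge U_i\},$$

where the $U_i$ are independent uniforms, independent of all the $X_i$. Then $Y_i\le y$ exactly when $U_i\le F(y\mid X_i)$. If $G_I$ is the empirical distribution function of the $U_i$ with $X_i\in I$, it follows that

$$G_I\Big(\min_{X_i\in I}F(y\mid X_i)\Big)\le\widehat F_I(y)\le G_I\Big(\max_{X_i\in I}F(y\mid X_i)\Big).\tag{A.4}$$

Condition on values of the $X_i$ for which (A.3) holds. The slices are now fixed, and the $U_i$ are still independent uniforms. By Lemma 1, except with probability $4He^{-u}$, we have $|L(G_I(t))-L(t)|\le\epsilon$ for all $I$ and $t$. Applying $L$ to (A.4) then gives (A.2), with $f(x,y)=L(F(y\mid x))$ and $g_I=L(\widehat F_I)$. By (A.3), the oscillation hypothesis of Lemma 2 also holds. Hence

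$$R-2\omega-2\epsilon\le\widehat R\le R+2\epsilon.$$

For an oracle slice $I$, the value $F_I(y)$ is an average of $F(y\mid x)$ over $x\in I$. So $g_I=L(F_I)$ satisfies (A.2) with $\epsilon=0$, and the same lemma gives

$$R-2\omega\le R^o\le R.\tag{A.5}$$

Therefore $|\widehat R-R^o|\le2\omega+2\epsilon$, except with probability $6He^{-u}$. ∎

*Proof of Theorem 1.* Apply Proposition 1 to each of the $Np$ pairs $(j,l)$, with $\omega=\Delta/8$ and $\epsilon=\Delta/9$. We have $H_{jl}\le\lceil\log n\rceil\le2\log n$ and $24\cdot81\cdot2<4000$. So, except with probability $\eta_0$,

$$|\widehat R_{jl}-R^o_{jl}|\le\frac\Delta4+\frac{2\Delta}9<\frac\Delta2\qquad\text{for all }j,l.$$

By (C1), we then have $\widehat R_{jl}>\widehat R_{kl}$ for all $j\in\mathcal D$, $k\notin\mathcal D$ and $l$. Summing over $l$ shows that $\mathcal D$ fills the top $|\mathcal D|$ places in the ranking. Since $d_n\ge|\mathcal D|$, we obtain $\mathcal A_1\subset\mathcal D\subset\widehat{\mathcal A}_1$. ∎

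### A.3. Proof of Proposition 2

Take $N=d_n=1$, $H=\lceil\log n\rceil$ and $p=\lceil\exp(0.14\,n/\log n)\rceil$. Let the features be independent and uniform on $(-1,1)$. Let $Y\in\{0,1\}$, and let the log odds of $Y=0$ given all the features be $0.6X_1$.

Since $0.6<\log2=L(1)$, the first feature has $R=1.2$, and we may take $\omega=2.4/H$. The other features have $R^o=0$. With $\mathcal D=\mathcal A_1=\{1\}$, (A.5) gives $\Delta\to1.2$, so (C1) and (C2) hold for large $n$. As $\tau_*^2\Delta^2\to0.16>0.14$, we have $\eta(1)\to0$. By Proposition 1, the score of $X_1$ tends to $1.2$ in probability.

Now condition on the responses. With probability tending to one, both values have frequency at least $1/2-n^{-1/3}$. The noise features arrange the responses in independent, uniformly random orders.

The first two sample slices have sizes $m_1,m_2=(1+o(1))n/\log n$. For a noise feature, any given pattern of responses on these slices has probability at least $(1/2-o(1))^{m_1+m_2}$. Consider the event that the first slice has exactly $\lfloor m_1/3\rfloor$ zeros and the second has exactly $\lfloor m_2/3\rfloor$ ones. By Stirling's formula, its probability is at least

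$$\binom{m_1}{\lfloor m_1/3\rfloor}\binom{m_2}{\lfloor m_2/3\rfloor}\Big(\frac12-o(1)\Big)^{m_1+m_2}=\exp\Big(-(\gamma+o(1))\frac n{\log n}\Big),$$

where $\gamma=\frac{10}3\log2-2\log3<0.12$. By the choice of $p$, this event occurs for some noise feature with probability tending to one. That feature has score $2\log2>1.2$, so it displaces $X_1$. ∎

### A.4. Proof of Corollary 1

Letting $\epsilon\to0$ in (S2) shows that $r_{jk}(y)$ is constant on every interval of probability $1/K$. A chain of overlapping such intervals covers the line, so $r_{jk}(y)$ is constant. The first part of (S2) then gives $r_{jk}(J)=Er_{jk}(Y)$ for every $J$.

Fix a slice of $Y$. Condition on the nearest order statistics of $Y$ outside the slice on each side, using $\pm\infty$ where there is none, and let $J$ be the interval between them. Taken in random order, the observations in the slice are i.i.d. from the law given $Y\in J$. There are at least $n/K-1\ge n/(2K)$ of them.

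Apply Proposition 1 with $\omega=\delta/(8N)$ and $\epsilon=\delta/(9N)$, and take a union bound over the at most $KNp^2$ choices of slice, $l$, $j$ and $k$. Except with the stated probability, every error is less than $\delta/(2N)$. Sum over $l$ and average over the slices. ∎

### A.5. Additional remarks

**Remark 1 (restricted range of $y$).** The proof is unchanged if $y$ ranges over a fixed subset of the line, such as a grid, in (2.1) and in the conditions. Then (C2a) may hold with $\tau_*>\tau$. In that case Theorem 1 holds with $\max(\tau,\tau_*^2)$ in place of $\tau$, and so still implies the bound $\eta(1/4000)$.

To see this, suppose $\tau<\tau_*^2$, and put $\lambda=\log\{(1-\tau_*)/\tau_*\}$. By (C2a), the population log odds of every oracle slice lie in $[-\lambda,\lambda]$, so $\Delta\le2\lambda$. By (C2), $|L(F_j(y\mid x))|\le\lambda+\Delta/8$.

Now run the proof at truncation level $\tau_*^2$. Its cutoff on the log odds scale is at least $2\lambda$, so no population quantity changes. On the event used in the proof, (A.2) bounds every estimated log odds in absolute value by $\lambda+\Delta/8+\Delta/9<2\lambda$. The truncation is therefore inactive, and the scores equal those at level $\tau$.

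**Remark 2 (discrete features).** Let $H=\lceil\log n\rceil$. Suppose a feature is sliced by its values, each of which has probability at least $1/(2H)$. Use these values as the cells in Step 1, and take $\omega=0$. There are at most $2H$ slices, so Theorem 1 extends to such features with $20$ in place of $12$.

Some restriction on atoms is necessary. Fix $\tau\le1/5$, and take $X_1$, $Y$, $N$, $H$ and $d_n$ as in Section A.3. Add a single independent binary feature with $\Pr(X_2=0)=1/n$. Conditions (C1) and (C2) hold for large $n$, and $\eta(c)\to0$ for every $c>0$. But with probability tending to $1/e$, the slice $\{X_2=0\}$ holds exactly one observation. On that event, the score of $X_2$ tends in probability to $L(1)\ge\log4>1.2$, so $X_1$ is lost.
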